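# Partial least squares for function-on-function regression with several covariates: oracle rates and the limits of stacking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how partial least squares (PLS) should be used when a response curve depends on several correlated functional covariates. The two natural routes both fail. Krylov subspaces generated by marginal cross-covariances miss a generic coefficient unless the covariates are uncorrelated. Stacking the covariates into one long curve imposes a ceiling on the convergence rate, which neither smoothness, nor block weights, nor any spectral filter can lift. We then give a data-driven two-stage route that estimates each coefficient at the minimax rate that would apply if all the others were known. It asks for no smoothness of the other coefficients and no eigenvalue decay rate for the other covariates. We also determine the minimax rate when canonical correlations between covariates tend to one.

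## 1 Introduction

A response curve is seldom driven by a single curve. Here are two examples.

- **Tract profiles.** A diffusion tensor scan yields profiles along many white-matter tracts. One may ask how one profile depends on a second, with the rest held fixed.
- **Gait.** The knee angle may be explained by the hip and ankle angles. These move together, and their effects need not be equally smooth.

Let $X^{(j)}$, $1\le j\le m$, and $Y$ be $L_2$-processes on intervals $\mathbb I_j$ and $\mathbb I_Y$. The multiple function-on-function regression (FoFR) model is
$$
Y(t)=\mu_Y(t)+\sum_{j=1}^m\int_{\mathbb I_j}\{X^{(j)}(s)-\mu_j(s)\}\beta_j^*(s,t)\,{\rm d}s+\varepsilon(t).
$$
Regard $X=(X^{(1)},\ldots,X^{(m)})$ as an element of $\mathcal H=\bigoplus_jL_2(\mathbb I_j)$, with mean $\mu_X$ and covariance operator $\Gamma=[\Gamma_{jj'}]$. Let $P_j$ extract the $j$th block.

Operators act on a surface $f(s,t)$ through its first argument. Their traces and Hilbert–Schmidt (HS) norms are taken over curves. For a curve $u$, write $f[u]=\int u(s)f(s,\cdot)\,{\rm d}s$. The cross-covariance of $X$ and $Y$ is $r=\Gamma\beta^*$, with blocks $r_j$. Given $n$ independent copies $(X_i,Y_i)$, let $\widehat\Gamma$ and $\hat r$ be the centred sample versions, with divisor $n$. The prediction error of $\beta$ is $\|\Gamma^{1/2}(\beta-\beta^*)\|_2^2$.

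For $m=1$, Zhou (2020), extending Delaigle and Hall (2012), proposed fAPLS. This is least squares over the Krylov subspace
$$
{\rm KS}_p(\Gamma,\beta^*)={\rm span}\{\Gamma\beta^*,\ldots,\Gamma^p\beta^*\}.
$$
It is feasible because the *seed* $\Gamma\beta^*$ equals $r$. Optimal or nearly optimal rates for closely related single-covariate methods are due to Blanchard and Krämer (2016), Babii et al. (2024) and Hucker and Reiß (2024). Imaizumi and Kato (2018) obtained minimax rates for FoFR by principal components.

Much less is known for $m\ge2$. The usual practice is to stack the covariates, perhaps with block weights, and then apply PLS (Westerhuis et al., 1998; Beyaztas and Shang, 2020; Mun and Jang, 2026) or principal components (Chiou et al., 2016; Happ and Greven, 2018). Single-covariate theory then requires smoothness relative to the stacked operator, and returns one common rate. Yet smoothness is ordinarily specified one covariate at a time, as in Kong et al. (2016). To our knowledge, no method for this model has been shown to give each coefficient its own minimax rate.

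Zhou (2020, Section 4) suggested, as a heuristic, a separate subspace ${\rm KS}_p(\widehat\Gamma_{jj},\beta_j^*)$ for each covariate. The difficulty is that the seed $\Gamma_{jj}\beta_j^*$ is no longer a cross-covariance. Replacing it by $\hat r_j$, as is done when $m=1$, does not work.

**Proposition 1.** *Assume (C1) of the Appendix, and let $\Gamma_{j'j}\neq0$ for some $j'\ne j$. For every $\beta^*$ in an open dense set, there is $\delta>0$ such that, with probability tending to one,*
$$
\inf\big\{\|f-\beta_j^*\|_2: f\in{\rm span}(\widehat\Gamma_{jj}^k\hat r_j,\ k\ge0)\big\}\ge\delta .
$$

**Remark 1.** The failure is one of the subspace. No choice of $p$, penalty or fitting criterion repairs it.

Separate subspaces are nonetheless the right idea. Our two main results show this.

- With properly estimated seeds, they give each coefficient its own minimax rate, adaptively (Proposition 2).
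- Stacking cannot do so. In one fixed Gaussian model with eigenvalues $l^{-a}$, every element of every weighted stacked Krylov subspace has prediction error at least $n^{-2a/(2a+1)}$, up to logarithms. Our estimator attains $n^{-1}\ln^2n$ there (Proposition 4).

Smoothing an undersmoothed pilot is an idea from additive models (Linton, 1997; Horowitz et al., 2006; Gregory et al., 2021); see also Rice (1986). Those results assume smooth nuisance components. Here square integrability suffices.

Section 2 gives the method and its optimality. Section 3 treats stacking, and Section 4 concludes. Conditions and proofs are in the Appendix.

## 2 Method

The first stage removes the dependence between covariates, with almost no regularization. Put $\tau_0=n^{-1}\ln n$ and $G=\widehat\Gamma+\tau_0$. The pilot is any $\tilde\beta=(\tilde\beta_1,\ldots,\tilde\beta_m)$ such that
$$
\|G^{1/2}(\tilde\beta-G^{-1}\hat r)\|_2^2\le n^{-1}.\tag{1}
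$$
Conjugate gradients reach (1) in $O_p(n^{1/3}\ln n)$ steps, in exact arithmetic. Indeed, $k$ steps suffice to annihilate the $k$ largest eigenvalues, and the rest have condition number at most $1+{\rm tr}(\widehat\Gamma)/(k\tau_0)$. Take $k\asymp n^{1/3}$ and apply the Chebyshev bound (Axelsson and Lindskog, 1986).

The second stage treats one covariate at a time. Fix $j$ and write $A=\widehat\Gamma_{jj}$. Define
$$
\hat\beta_{j,p}=\mathop{\rm arg\,min}_{f\in{\rm KS}_p(A,\tilde\beta_j)}\|A^{1/2}(f-\tilde\beta_j)\|_2^2
=[A\tilde\beta_j,\ldots,A^p\tilde\beta_j]\,\boldsymbol H_p^{-1}\boldsymbol\alpha_p,\tag{2}
$$
where $\boldsymbol H_p=[\langle\tilde\beta_j,A^{k+k'+1}\tilde\beta_j\rangle]_{k,k'\le p}$ and $\boldsymbol\alpha_p=[\langle\tilde\beta_j,A^{k+1}\tilde\beta_j\rangle]_{k\le p}$. Here $p$ is at most the largest dimension $d$ of these subspaces, and $\hat\beta_{j,0}=0$.

Thus (2) is fAPLS on the single covariate $X^{(j)}$, with pseudo-responses $\tilde\beta_j[X_i^{(j)}-\bar X^{(j)}]$. Neither stage needs an eigendecomposition.

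It remains to choose $p$. Cross-validation targets the total prediction error, which is dominated by the roughest coefficient. We use instead the principle of Lepskii (1990), with varying norms as in Blanchard et al. (2019).

Let $\rho_p$ be the first entry of $\boldsymbol H_p^{-1}\boldsymbol\alpha_p$, with $\rho_0=0$. For $\tau>0$, let $p(\tau)$ be the smallest minimizer of $|\rho_p-1/(2\tau)|$ over $0\le p\le d$. Put
$$
|f|_\tau=\|(A+\tau)^{1/2}f\|_2,\qquad M_\tau=A(A+\tau)^{-1/2}P_j,\qquad Q_\tau=M_\tau G^{-1}M_\tau^*,
$$
$$
V(\tau)=n^{-1}\big\{8\hat\sigma^2\,{\rm tr}(Q_\tau)+(1+\|Q_\tau\|_{\rm op})\ln^2n\big\},\qquad\hat\sigma^2=n^{-1}\sum_i\|Y_i-\bar Y\|_2^2 .
$$
On the grid $\mathbb T=\{2^k\tau_0:k\ge0\}\cap(0,1]$, let $\hat\tau$ be the largest $\tau$ such that
$$
|\hat\beta_{j,p(\tau)}-\hat\beta_{j,p(\tau')}|_{\tau'}\le96\,V(\tau')^{1/2}\quad\text{for all }\tau'\in\mathbb T,\ \tau'\le\tau .\tag{3}
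$$
The estimator is $\hat\beta_j=\hat\beta_{j,p(\hat\tau)}$. It involves no unknown quantity.

### 2.1 Asymptotic properties

Three exponents describe the $j$th covariate; see (C2)–(C4).

- The eigenvalues of $\Gamma_{jj}$ are $O(l^{-a})$.
- The coefficient $\beta_j^*$ lies in the range of $\Gamma_{jj}^b$.
- The exponent $\gamma\ge0$ measures collinearity with the other covariates. The case $\gamma=0$ means that the first canonical correlation between $X^{(j)}$ and the rest is below one.

In this subsection, $O_p$ bounds are uniform over $m$ and over all laws satisfying the conditions with given constants.

**Proposition 2.** *Assume (C1)–(C3) with $\gamma<1-1/a$. For every deterministic sequence $\tau\in[\tau_0,1]$,*
$$
\|(\Gamma_{jj}+\tau)^{1/2}(\hat\beta_j-\beta_j^*)\|_2^2
=O_p\Big\{\tau\|e^{-\Gamma_{jj}/(8\tau)}\beta_j^*\|_2^2+\frac{\tau^{-1/a}+\ln^2n}{n\tau^{\gamma}}\Big\}.\tag{4}
$$
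*If (C4) also holds, then for all $\theta\in[0,1/2]$,*
$$
\|\Gamma_{jj}^\theta(\hat\beta_j-\beta_j^*)\|_2^2=O_p(R_{n,\theta}),\qquad R_{n,\theta}=n^{-(2b+2\theta)/(2b+1+\gamma+1/a)}.\tag{5}
$$

The choices $\theta=0$ and $\theta=1/2$ give estimation and prediction errors. One estimator serves both, for every $b>0$. The total prediction error is controlled through
$$
\|\Gamma^{1/2}f\|_2\le\sum_j\|\Gamma_{jj}^{1/2}f_j\|_2.\tag{6}
$$

**Proposition 3.** *Let $a>1$, $b>0$ and $\gamma\ge0$. Let $\mathcal P$ be the class of laws satisfying (C1)–(C4), with $L$ large enough.*

*(i) For every $\theta\ge0$ there is $c>0$ such that every estimator $f$ satisfies*
$$
\sup_{\mathcal P}\Pr\{\|\Gamma_{jj}^\theta(f-\beta_j^*)\|_2^2\ge cR_{n,\theta}\}\ge c .
$$
*If $\gamma=0$, this holds even when all the other coefficients are known.*

*(ii) For $\theta\in[0,1/2]$ and every $\gamma\ge0$, the rate $R_{n,\theta}$ is attained by $\chi(A)\tilde\beta_j$, where $\chi(x)=\min\{(x/\tau-1)_+,1\}$ and $\tau=n^{-1/(2b+1+\gamma+1/a)}$.*

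So $R_{n,\theta}$ is the minimax rate. When $\gamma=0$, not knowing the other coefficients costs only a constant factor.

**Remark 2.** The restriction on $\gamma$ in Proposition 2 is natural for a Krylov method. By Proposition 3(i) with $\theta=1$, no estimator of the seed $\Gamma_{jj}\beta_j^*$ is uniformly root-$n$ consistent once $\gamma>1-1/a$.

## 3 Comparison with stacking

Let $m=2$. For block weights $w_1,w_2>0$, put $W={\rm diag}(w_1I,w_2I)$ and
$$
\mathcal S_W={\rm span}\{(W\widehat\Gamma)^kW\hat r:k\ge0\}.
$$
Since $\widehat\Gamma$ has finite rank, $\mathcal S_W$ consists of all surfaces $W^{1/2}h(W^{1/2}\widehat\Gamma W^{1/2})W^{1/2}\hat r$, with $h$ an arbitrary function. It therefore contains:

- stacked fAPLS with any number of components;
- ridge regression with one penalty per covariate;
- gradient descent;
- regression of $Y$ on any subset of the stacked principal components;
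- risk-targeted choices of Krylov coefficients, in the spirit of Lu et al. (2026).

Consider the following model. Fix $a>1$ and $\kappa\in(0,1)$. Put $\lambda_l=l^{-a}$, and take $c_l\propto l^{-1/2}/\ln l$, $l\ge2$, positive with $\sum_lc_l^2=\kappa^2$. Let $\eta_1,\eta_2$ and $\xi_{jl}$ ($j=1,2$; $l\ge2$) be independent standard normal. Set
$$
\xi_{11}=\sum_{l\ge2}c_l\xi_{2l}+\sqrt{1-\kappa^2}\,\eta_1,\qquad
\xi_{21}=\sum_{l\ge2}c_l\xi_{1l}+\sqrt{1-\kappa^2}\,\eta_2 .
$$
With orthonormal bases $\{\phi_l\}$ and $\{\psi_k\}$ of $L_2[0,1]$, let
$$
X^{(j)}=\sum_{l\ge1}\lambda_l^{1/2}\xi_{jl}\phi_l,\qquad\beta_j^*(s,t)=\phi_1(s)\psi_j(t).\tag{7}
$$
The error is centred Gaussian and independent of $X$. Its coordinates $\langle\varepsilon,\psi_k\rangle$, $k\le3$, are independent standard normal.

Each coefficient involves only the leading eigenfunction of its own covariate, so it lies in the range of $\Gamma_{jj}^b$ for every $b$. The first canonical correlation is $\kappa$, which may be arbitrarily small. Consequently,
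$$
(1-\kappa)\,{\rm diag}(\Gamma_{11},\Gamma_{22})\preceq\Gamma\preceq(1+\kappa)\,{\rm diag}(\Gamma_{11},\Gamma_{22}).\tag{8}
$$

**Proposition 4.** *In model (7), with probability tending to one,*
$$
\inf_{w_1,w_2>0}\ \inf_{\beta\in\mathcal S_W}\|\Gamma^{1/2}(\beta-\beta^*)\|_2^2\ge n^{-2a/(2a+1)}(\ln n)^{-9}.\tag{9}
$$
*The left side is also $O_p(n^{-2a/(2a+1)})$. In contrast, the estimator of Section 2 has prediction error $O_p(n^{-1}\ln^2n)$.*

**Remark 3.** The infima in (9) are taken after seeing the data, and with knowledge of $\beta^*$. No tuning rule escapes the bound.

The mechanism is as follows. Cross-correlation spreads a smooth coefficient over many stacked eigenfunctions. A filter has one scalar per eigenfunction. With a functional response, that scalar cannot retain the signal without also retaining noise.

## 4 Conclusion & discussion

With several covariates, PLS has two tasks. It must undo the dependence between covariates, which involves $\Gamma$. It must also regularize each coefficient, which involves $\Gamma_{jj}$. Marginal seeds omit the first task, while stacking uses the wrong operator for the second. Performing the two in turn gives the minimax rate for every coefficient.

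Some limits should be noted. The constants in (3) are conservative, and the traces in $V(\tau)$ add to the computation. We have not examined finite-sample performance. For $\gamma\ge1-1/a$ we attain the minimax rate only by a non-adaptive linear second stage. Propositions 2 and 3 also cover scalar responses, but Propositions 1 and 4 use the functional response.

## A Appendix

The conditions involve a constant $L\ge1$.

- **(C1)** ${\rm tr}(\Gamma)\le L$, $\|\beta^*\|_2\le L$, and ${\rm E}\langle X-\mu_X,v\rangle^4\le L\langle v,\Gamma v\rangle^2$ for all $v\in\mathcal H$. The error is centred and independent of $X$, with $\sigma^2={\rm E}\|\varepsilon\|_2^2\ge1/L$ and ${\rm E}\|\varepsilon\|_2^4\le L$.
- **(C2)** The eigenvalues of $\Gamma_{jj}$ satisfy $\lambda_l\le Ll^{-a}$, with $a>1$.
- **(C3)** $\langle v,\Gamma v\rangle\ge L^{-1}\langle v_j,\Gamma_{jj}^{1+\gamma}v_j\rangle$ for all $v\in\mathcal H$.
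- **(C4)** $\beta_j^*=\Gamma_{jj}^bf$ for some $f$ with $\|f\|_2\le L$, where $b>0$.

Conditions (C2)–(C4) are imposed only for the index $j$ of interest. The remaining covariates may be perfectly collinear among themselves. Condition (C3) is a link condition, as used in inverse problems (Chen and Reiß, 2011).

Below, $c$ and $C$ are positive constants depending only on $L,a,b,\gamma,\theta$ and $\kappa$. Write $\Delta=A-\Gamma_{jj}$, and let $\{\phi_l\}$ be an eigenbasis of $\Gamma_{jj}$. By (C2),
$$
\sum_l\frac{\lambda_l}{\lambda_l+\tau}\le C\tau^{-1/a}.
$$

**Lemma A.1.** *Assume (C1) and (C2).*

*(i) With probability tending to one, uniformly, $G\succeq(\Gamma+\tau_0)/2$.*

*(ii) ${\rm E}\langle\phi_k,\Delta\phi_l\rangle^2\le C\lambda_k\lambda_l/n$.*

*(iii) If $\varphi$ is Lipschitz on $[0,\infty)$ with $|\varphi'(x)|\le4(x+\tau)^{-1/2}$, then*
$$
{\rm E}\|\varphi(A)-\varphi(\Gamma_{jj})\|_{\rm HS}^2\le C\tau^{-1/a}/n.
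$$

*Proof.* (i) We truncate, in the manner of Koltchinskii and Mendelson (2015). Let $Z_i=(\Gamma+\tau_0)^{-1/2}(X_i-\mu_X)$, so that ${\rm E}\|Z_1\|_2^2\le Ln/\ln n$. Let $h(x)=\min(x^2,4L)$. For a unit vector $u$ we have ${\rm E}\langle Z_1,u\rangle^4\le L$, whence
$$
{\rm E}h(\langle Z_1,u\rangle)\ge{\rm E}\langle Z_1,u\rangle^2-1/4 .
$$
The function $h$ is Lipschitz and vanishes at zero. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$
{\rm E}\sup_{\|u\|_2=1}\Big|\frac1n\sum_ih(\langle Z_i,u\rangle)-{\rm E}h(\langle Z_1,u\rangle)\Big|\le C\Big(\frac{{\rm E}\|Z_1\|_2^2}{n}\Big)^{1/2}\to0 .
$$
Also ${\rm E}\|\bar Z\|_2^2\le L/\ln n$. Hence, with probability tending to one, every unit $u$ satisfies
$$
n^{-1}\sum_i\langle Z_i-\bar Z,u\rangle^2\ge{\rm E}\langle Z_1,u\rangle^2-1/2.
$$
This says that $\widehat\Gamma\succeq\Gamma-(\Gamma+\tau_0)/2$.

(ii) This is the mean squared error of the sample covariance of two variables whose fourth moments are at most $L\lambda_k^2$ and $L\lambda_l^2$.

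(iii) Integrating the bound on $\varphi'$ gives $|\varphi(x)-\varphi(y)|\le8|x-y|(y+\tau)^{-1/2}$. If $(\hat\lambda_k,\hat\phi_k)$ is a complete eigensystem of $A$, then
$$
\|\varphi(A)-\varphi(\Gamma_{jj})\|_{\rm HS}^2=\sum_{k,l}\{\varphi(\hat\lambda_k)-\varphi(\lambda_l)\}^2\langle\hat\phi_k,\phi_l\rangle^2\le64\sum_l\frac{\|\Delta\phi_l\|_2^2}{\lambda_l+\tau}.
$$
Now apply (ii). ∎

**Lemma A.2.** *Assume (C1). Let $M$ be a finite-rank operator determined by the covariates, and put $Q=MG^{-1}M^*$. Then*
$$
n\|M(\tilde\beta-\beta^*)\|_2^2\le2T+C\|Q\|_{\rm op}\ln n,
$$
*where, given the covariates, $T\ge0$ has mean at most $\sigma^2{\rm tr}(Q)$ and variance at most $2L\,{\rm tr}(Q)\|Q\|_{\rm op}$.*

*Proof.* With $u_i=MG^{-1}(X_i-\bar X)$,
$$
M(\tilde\beta-\beta^*)=\frac1n\sum_iu_i\otimes\varepsilon_i-\tau_0MG^{-1}\beta^*+M(\tilde\beta-G^{-1}\hat r).
$$
Since $\|MG^{-1/2}\|_{\rm op}^2=\|Q\|_{\rm op}$, the last two terms have squared norms at most $\tau_0L^2\|Q\|_{\rm op}$ and $\|Q\|_{\rm op}/n$.

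The squared norm of the first term is $T/n$, where
$$
T=\sum_{i,i'}B_{ii'}\langle\varepsilon_i,\varepsilon_{i'}\rangle,\qquad B_{ii'}=\langle u_i,u_{i'}\rangle/n.
$$
The matrix $B$ has the same nonzero eigenvalues as $MG^{-1}\widehat\Gamma G^{-1}M^*\preceq Q$. The conditional mean of $T$ is $\sigma^2{\rm tr}(B)$. Its terms with $i\le i'$ are uncorrelated, so its variance is at most $2L\,{\rm tr}(B^2)$. ∎

The next lemma is deterministic. Put $\zeta=\tilde\beta_j-\beta_j^*$ and
$$
\mathcal B(\tau)=\tau^{1/2}\|e^{-A/(8\tau)}\beta_j^*\|_2,\qquad\mathcal N(\tau)=\|A(A+\tau)^{-1/2}\zeta\|_2 .
$$
The proof splits the spectrum at the smallest zero of the residual polynomial, an idea of Nemirovskii (1986). It uses the interpolated iterates of Hucker and Reiß (2024), and then returns to integer $p$ by extrapolation.

**Lemma A.3.** *For every $\tau>0$,* $\ |\hat\beta_{j,p(\tau)}-\beta_j^*|_\tau\le24\{\mathcal B(\tau)+\mathcal N(\tau)\}$.

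*Proof.* Define the measure $\nu$ by $\int h\,{\rm d}\nu=\langle\tilde\beta_j,Ah(A)\tilde\beta_j\rangle$. It has $d$ atoms, all in $(0,\infty)$. Call a polynomial $q$ *admissible* if
$$
1-\frac x\tau\le q(x)\le1\ \text{ on }[0,\tau],\qquad\int_{x>\tau}q^2\,{\rm d}\nu\le2\int\frac x\tau e^{-x/(2\tau)}\,{\rm d}\nu .\tag{10}
$$

*Step 1: admissible polynomials have small error.* Let $f=\{I-q(A)\}\tilde\beta_j-\beta_j^*$, and let $E$ be the spectral projection of $A$ on $[0,\tau]$. Writing $f=-q(A)\beta_j^*+\{I-q(A)\}\zeta$ gives
$$
|Ef|_\tau\le2\mathcal B+2\mathcal N.
$$
Writing instead $f=\zeta-q(A)\tilde\beta_j$, and using $x+\tau\le2x$ for $x>\tau$, gives
$$
|(I-E)f|_\tau\le2\mathcal N+2\tau^{-1/2}\|Ae^{-A/(4\tau)}(\beta_j^*+\zeta)\|_2\le6\mathcal B+5\mathcal N .
$$
Here we used $ye^{-y/8}\le3$ and $(1+y)^{1/2}e^{-y/4}\le3/2$ for $y\ge0$. Hence $|f|_\tau\le8(\mathcal B+\mathcal N)$.

*Step 2: interpolated iterates.* We have $\hat\beta_{j,p}=\{I-q_p(A)\}\tilde\beta_j$, where $q_p$ minimizes $\int q^2{\rm d}\nu$ subject to $\deg q\le p$ and $q(0)=1$. By the normal equations, $q_p$ is the $p$th orthogonal polynomial for $x\,{\rm d}\nu$. The zeros of these polynomials are positive and simple, and they interlace. Thus $\rho_p=-q_p'(0)$, the sum of the reciprocal zeros, increases strictly with $p$.

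For $p<d$ and $\omega\in(0,1]$, let
$$
q=q^{(\omega)}=(1-\omega)q_p+\omega q_{p+1},\qquad\rho=-q'(0).
$$
We claim that $q$ is admissible whenever $1/(2\tau)\le\rho\le1/\tau$.

The polynomial $q$ has $p+1$ positive zeros. For $\omega<1$, this follows from its alternating signs at the zeros of $q_{p+1}$ and at $+\infty$. Let $x_1$ be the smallest zero, so that $x_1\ge1/\rho\ge\tau$, and write $q=(1-x/x_1)u$. On $[0,x_1]$,
$$
(1-\rho x)_+\le q\le e^{-\rho x},\qquad0\le u\le1 .
$$
Both $u$ and $q_p$ have degree $p$, with leading coefficients of the same sign. Orthogonality therefore gives
$$
\int qux\,{\rm d}\nu=(1-\omega)\int q_pux\,{\rm d}\nu\ge0.
$$
For $x>x_1$ we have $-qux\ge x_1q^2$. It follows that
$$
\int_{x>x_1}q^2\,{\rm d}\nu\le\frac1{x_1}\int_{x\le x_1}qux\,{\rm d}\nu\le\int\rho xe^{-\rho x}\,{\rm d}\nu .
$$
On $(\tau,x_1]$ we have $q^2\le(x/\tau)e^{-\rho x}$. This proves (10).

*Step 3: rounding.* If $\rho_d\le1/(2\tau)$, then $p(\tau)=d$. The polynomial $q_d$ satisfies the first part of (10) and vanishes $\nu$-almost everywhere, so it is admissible.

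Otherwise, $1/(2\tau)=(1-\omega)\rho_p+\omega\rho_{p+1}$ for some $p<d$ and $\omega\in(0,1]$. There are two cases.

- If $\omega>1/2$, then $p(\tau)=p+1$, and $q_{p+1}$ is admissible by Step 2.
- If $\omega\le1/2$, then $p(\tau)=p$ and $q_p=2q^{(\omega)}-q^{(2\omega)}$. Both $q^{(\omega)}$ and $q^{(2\omega)}$ are admissible by Step 2.

In each case the error is at most three times the bound of Step 1. ∎

*Proof of Proposition 1.* The operator $\Gamma_{j'j}$ vanishes on the kernel of $\Gamma_{jj}$. So $\Gamma_{jj}$ has an eigenvalue $\lambda>0$ whose eigenspace has an orthonormal basis $v_1,\ldots,v_k$ with $\Gamma_{j'j}v_1\ne0$. We have
$$
r_j[v_i]=\lambda\beta_j^*[v_i]+\sum_{j''\ne j}\beta_{j''}^*[\Gamma_{j''j}v_i].
$$
The linear map $\beta^*\mapsto(\beta_j^*[v_1],r_j[v_1],\ldots,r_j[v_k])$ is onto $L_2(\mathbb I_Y)^{k+1}$. To see this, choose in turn $\beta_j^*[v_1]$, then $\beta_{j'}^*$, then $\beta_j^*[v_i]$ for $i\ge2$.

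The Gram determinant of these $k+1$ curves is thus a nonzero continuous polynomial in $\beta^*$. It is positive on an open dense set. Fix $\beta^*$ in that set.

Let $\widehat\Pi$ be the spectral projection of $A$ on a small interval around $\lambda$, and put $\hat v_i=\widehat\Pi v_i$. In probability, $A\to\Gamma_{jj}$ and $\hat r_j\to r_j$. Hence $\hat v_i\to v_i$, and with probability tending to one the $\hat v_i$ span the range of $\widehat\Pi$.

For $f=h(A)\hat r_j$, the curve $f[\hat v_1]=\hat r_j[h(A)\hat v_1]$ then lies in the span of the $\hat r_j[\hat v_i]$. Therefore
$$
\|f-\beta_j^*\|_2\ge{\rm dist}\big(\beta_j^*[\hat v_1],{\rm span}_i\,\hat r_j[\hat v_i]\big).
$$
The right side does not depend on $h$. It converges in probability to ${\rm dist}(\beta_j^*[v_1],{\rm span}_i\,r_j[v_i])>0$. ∎

*Proof of Proposition 2.* *Step 1: $V$ dominates the noise.* By (C1), ${\rm E}\|Y-\mu_Y\|_2^4\le C$. Hence $\sigma^2/2\le\hat\sigma^2\le C$ with probability tending to one.

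Apply Lemma A.2 with $M=M_\tau$. Chebyshev's inequality gives
$$
\Pr\big\{T>2\sigma^2{\rm tr}(Q_\tau)+\tfrac14\|Q_\tau\|_{\rm op}\ln^2n\big\}\le\frac{2L}{\sigma^2\ln^2n}.
$$
The grid has $O(\ln n)$ points. So, with probability tending to one, $\mathcal N(\tau)^2\le V(\tau)$ for all $\tau\in\mathbb T$. We work on these events and that of Lemma A.1(i).

*Step 2: selection.* The trace and norm of $Q_\tau$ equal those of $G^{-1/2}P_j^*A^2(A+\tau)^{-1}P_jG^{-1/2}$. Hence $V$ is nonincreasing, and $V(\tau)\le2V(2\tau)$. Also $\mathcal B(\tau)^2/\tau$ is nondecreasing.

For large $n$ we have $\mathcal B(\tau_0)^2\le L^2\tau_0\le V(\tau_0)$. Let $\bar\tau$ be the largest grid point with $\mathcal B(\bar\tau)^2\le V(\bar\tau)$. By Lemma A.3,
$$
|\hat\beta_{j,p(\tau')}-\beta_j^*|_{\tau'}\le48V(\tau')^{1/2}\quad\text{for all grid points }\tau'\le\bar\tau.
$$
Since $|\cdot|_\tau$ increases with $\tau$, the point $\bar\tau$ satisfies (3). Thus $\hat\tau\ge\bar\tau$, and
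$$
|\hat\beta_j-\beta_j^*|_{\bar\tau}\le144V(\bar\tau)^{1/2}.
$$
For $\tau\le\bar\tau$, this bound persists with $\tau$ in place of $\bar\tau$. For a grid point $\tau\ge2\bar\tau$, use $|f|_\tau^2\le(\tau/\bar\tau)|f|_{\bar\tau}^2$ together with
$$
V(\bar\tau)\le2V(2\bar\tau)<2\mathcal B(2\bar\tau)^2\le4(\bar\tau/\tau)\mathcal B(\tau)^2.
$$
In both cases,
$$
|\hat\beta_j-\beta_j^*|_\tau^2\le C\{\mathcal B(\tau)^2+V(\tau)\},\qquad\tau\in\mathbb T.\tag{11}
$$

*Step 3: population quantities.* Fix a deterministic $\tau\in\mathbb T$. Lemma A.1(i) gives $A+\tau\succeq(\Gamma_{jj}+\tau)/2$. So the left side of (4) is at most twice that of (11). Lemma A.1(iii), with $\varphi(x)=\tau^{1/2}e^{-x/(8\tau)}$, gives
$$
\mathcal B(\tau)^2\le2\tau\|e^{-\Gamma_{jj}/(8\tau)}\beta_j^*\|_2^2+O_p(\tau^{-1/a}/n).\tag{12}
$$
By (C3), $2G\succeq L^{-1}P_j^*\Gamma_{jj}^{1+\gamma}P_j+\tau_0$. Inverting,
$$
P_jG^{-1}P_j^*\preceq2U,\qquad U=(L^{-1}\Gamma_{jj}^{1+\gamma}+\tau_0)^{-1}.\tag{13}
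$$
Put $S_1=(\Gamma_{jj}+\tau)^{-1/2}\Gamma_{jj}U^{1/2}$ and $S_2=(\Gamma_{jj}+\tau)^{-1/2}\Delta U^{1/2}$. Then
$$
{\rm tr}(Q_\tau)\le4\|S_1+S_2\|_{\rm HS}^2,\qquad\|Q_\tau\|_{\rm op}\le4\|S_1+S_2\|_{\rm op}^2 .
$$

The squared singular values of $S_1$ are at most $L\lambda_l^{1-\gamma}/(\lambda_l+\tau)\le L\tau^{-\gamma}$. Split their sum at $l=\tau^{-1/a}$ and use $a(1-\gamma)>1$. This gives $\|S_1\|_{\rm HS}^2\le C\tau^{-\gamma-1/a}$.

For $S_2$, choose $\epsilon>0$ with $a\{1-\epsilon(1+\gamma)\}>1$. The $l$th eigenvalue of $U$ is at most $C\lambda_l^{-\epsilon(1+\gamma)}\tau_0^{\epsilon-1}$. By Lemma A.1(ii),
$$
{\rm E}\|S_2\|_{\rm HS}^2\le\frac Cn\,\tau^{-1/a}\,\tau_0^{\epsilon-1}\sum_l\lambda_l^{1-\epsilon(1+\gamma)}\le Cn^{-\epsilon}\tau^{-1/a}.
$$
Hence $V(\tau)=O_p\{n^{-1}\tau^{-\gamma}(\tau^{-1/a}+\ln^2n)\}$. With (11) and (12), this proves (4) on the grid. For other $\tau$, use the grid point in $(\tau/2,\tau]$.

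Under (C4), the first term in (4) is at most $C\tau^{2b+1}$. Take $\tau=n^{-1/(2b+1+\gamma+1/a)}$ and use $x^{2\theta}\le\tau^{2\theta-1}(x+\tau)$ to obtain (5). ∎

*Proof of Proposition 3.* (i) Take $m=2$, $j=1$ and $\lambda_l=l^{-a}$. Let both covariates be Gaussian with eigenvalues $\lambda_l$ and eigenfunctions $\phi_l$. Let their $l$th scores have correlation $\kappa_l=(1-\lambda_l^\gamma)^{1/2}$, with independence across $l$. Then (C3) holds. Let $\varepsilon$ be a standard normal multiple of a unit curve $\psi$.

Put $k=\lceil n^{1/\{a(2b+1+\gamma)+1\}}\rceil$ and $h^2=k^{-1}(2k)^{-2ab}$. For signs $\omega_l$, set
$$
\beta_1^*=h\sum_{k<l\le2k}\omega_l\phi_l\otimes\psi,\qquad\beta_2^*=-h\sum_{k<l\le2k}\kappa_l\omega_l\phi_l\otimes\psi .
$$
These laws belong to $\mathcal P$. Changing the sign $\omega_l$ produces Kullback–Leibler divergence $2nh^2\lambda_l^{1+\gamma}\le2$.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), any estimator of the signs makes at least $ck$ errors in expectation under one of these laws. It makes at most $k$ errors, so it makes at least $ck/2$ with probability at least $c/2$.

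Apply this to the signs of the coefficients of $f$. Each error adds at least $h^2\lambda_{2k}^{2\theta}$ to the loss, and $kh^2\lambda_{2k}^{2\theta}\asymp R_{n,\theta}$. If $\gamma=0$, then $\beta_2^*=0$ throughout.

(ii) Let $\varphi(x)=(x+\tau)^{1/2}\chi(x)$. Then
$$
|\chi(A)\tilde\beta_j-\beta_j^*|_\tau\le3\mathcal B(\tau)+\|\varphi(A)\zeta\|_2.
$$
Bounds (12) and (13) hold for every $\gamma$. By Lemma A.2 with $M=\varphi(A)P_j$,
$$
n\|\varphi(A)\zeta\|_2^2=O_p\big(\|\varphi(A)U^{1/2}\|_{\rm HS}^2+\|\varphi(A)U^{1/2}\|_{\rm op}^2\ln n\big).
$$
The operator $\varphi(\Gamma_{jj})U^{1/2}$ has rank at most $C\tau^{-1/a}$ and squared norm at most $2L\tau^{-\gamma}$. By Lemma A.1(iii) and $U\preceq\tau_0^{-1}$,
$$
\|\{\varphi(A)-\varphi(\Gamma_{jj})\}U^{1/2}\|_{\rm HS}^2=O_p(\tau^{-1/a}/\ln n).
$$
So (4) holds for this estimator, and the rate follows as before. ∎

*Proof of Proposition 4.* We begin with the upper bounds. By (8), condition (C3) holds with $\gamma=0$. Taking $\tau=1/(4\ln n)$ in (4) and using (6) gives $O_p(n^{-1}\ln^2n)$.

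Next regard the stacked curve as a single covariate. By (8), it satisfies (C2) and (C4) with $b=1/2$. With the exact pilot, the resulting estimator lies in $\mathcal S_I$. By (5), its prediction error is $O_p(n^{-2a/(2a+1)})$.

We turn to (9). For Gaussian data, centring amounts to discarding one observation, so we may use uncentred moments of zero-mean data. By scaling and symmetry, it suffices to treat $w_2=1$ and $w_1=w\in(0,1]$.

Let $x_{jl}$ and $e_k$ be the vectors of sample values of $\xi_{jl}$ and $\langle\varepsilon,\psi_k\rangle$, divided by $\sqrt n$. Define $\mathsf Xv=n^{-1/2}(\langle X_i,v\rangle)_{i\le n}$ and
$$
K_j=\sum_l\lambda_lx_{jl}x_{jl}^\top,\qquad K=\mathsf XW\mathsf X^*=K_2+wK_1,\qquad g=x_{11}.
$$
The scaled responses along $\psi_1$ and $\psi_3$ are $y_1=g+e_1$ and $y_3=e_3$. Every $\beta\in\mathcal S_W$ has $\psi_k$-component $W\mathsf X^*h(K)y_k$, for one polynomial $h$ common to all $k$. With probability tending to one, $g$, $e_1$ and $e_3$ have norms at most 2.

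*Step 1: reduction to fitted values.* Consider an $n\times N$ matrix with independent $N(0,1/n)$ entries, $N\ge n$. Its singular values lie within $1+t$ of $\sqrt{N/n}$, with probability at least $1-2e^{-nt^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Applying this to blocks of columns gives
$$
\|[x_{j1},\ldots,x_{jn}]\|_{\rm op}=O_p(1),\qquad\Big\|\sum_{l>n}\lambda_lx_{jl}x_{jl}^\top\Big\|_{\rm op}=O_p(\lambda_n),
$$
and $\sum_{l=2}^{4n+1}x_{2l}x_{2l}^\top\succeq I/4$ with probability tending to one.

Let $f$ be the $\psi_k$-component of $\beta-\beta^*$. Put $f_{jl}=\lambda_l^{1/2}\langle f_j,\phi_l\rangle$ and $\alpha=h(K)y_k$. For $l\ge2$ we have $f_{jl}=w_j\lambda_lx_{jl}^\top\alpha$. Consequently $\lambda_n^2\|\alpha\|^2\le C\sum_lf_{2l}^2$.

Split $\mathsf Xf=\sum_{j,l}f_{jl}x_{jl}$ at $l=n$ and use (8). This gives
$$
\|\mathsf Xf\|^2\le O_p(1)\,\langle f,\Gamma f\rangle,
$$
uniformly in $w$ and $h$.

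Now let $(k_i,v_i)$ be any orthonormal eigensystem of $K$. Let $g_i,e_{1i},e_{3i}$ be the coordinates of $g,e_1,e_3$ in this basis. Minimizing over each value $k_ih(k_i)$ separately yields
$$
O_p(1)\,\|\Gamma^{1/2}(\beta-\beta^*)\|_2^2\ge\sum_i\frac{g_i^2e_{3i}^2}{(g_i+e_{1i})^2+e_{3i}^2}.\tag{14}
$$

*Step 2: the resolvent without $g$.* Put
$$
J=\lfloor n^{1/(2a+1)}\rfloor,\qquad\lambda=\lambda_J,\qquad\ell=\lambda/J.
$$
Then $J^3=o(n)$, and the points $\lambda_l$, $J<l\le2J$, are $c\ell$-separated. Define
$$
K_0=K-wgg^\top,\qquad F(z)=g^\top(K_0-z)^{-1}g,\qquad z_l=\lambda_l+{\rm i}\ell .
$$

Let $\Pi$ project onto the orthogonal complement of $\{x_{jk}:k\le J,\ (j,k)\ne(1,1)\}$. For $J<l\le2J$, put $u_l=\Pi x_{2l}$. Then
$$
(K_0-\lambda_l)u_l=\lambda_l(\|u_l\|^2x_{2l}-u_l)+(T_2+wT_1)u_l,
$$
where $T_j$ is the sum of $\lambda_kx_{jk}x_{jk}^\top$ over $k>J$ with $(j,k)\ne(2,l)$.

The vector $x_{2l}$ is independent of $(\Pi,T_1,T_2,g-c_lx_{2l})$. The range of $\Pi$ has codimension at most $2J$. Moreover,
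$$
{\rm E}\|T_j\|_{\rm HS}^2\le3\sum_{k>J}\lambda_k^2+\frac1n\Big(\sum_{k>J}\lambda_k\Big)^2\le CJ\lambda^2 .
$$
Therefore
$$
{\rm E}\sup_w\|(K_0-\lambda_l)u_l\|^2\le C\lambda^2J/n=o(\ell^2),\qquad{\rm E}(g^\top u_l-c_l\|u_l\|^2)^2\le1/n=o(c_l^2).
$$
By Markov's inequality, with probability tending to one, at least $J/2$ indices $l$ satisfy
$$
\|u_l\|\le2,\qquad g^\top u_l\ge c_l/2,\qquad\sup_w\|(K_0-\lambda_l)u_l\|\le\ell.
$$
For these indices and all $w$, the Cauchy–Schwarz inequality gives
$$
\ell\,{\rm Im}\,F(z_l)=\ell^2\|(K_0-z_l)^{-1}g\|^2\ge\frac{\ell^2(g^\top u_l)^2}{\|(K_0-\bar z_l)u_l\|^2}\ge\frac{c_l^2}{36}\ge\frac c{J\ln^2n}.\tag{15}
$$

By separation, $\sum_{J<l\le2J}|F(z_l)|\le C\ell^{-1}\ln n$. So for each $w$ there is a set $\mathbb S$ of at least $J/4$ indices satisfying both (15) and
$$
|F(z_l)|\le C\lambda^{-1}\ln n .\tag{16}
$$

Finally, let $u$ be the vector of sample values of $\eta_1$, divided by $\sqrt n$. It is independent of $K_0$, so $\sup_wu^\top K_0u=O_p(1/n)=o_p(\lambda)$. Also $g^\top u\to\sqrt{1-\kappa^2}$ and $\|u\|\to1$ in probability. With probability tending to one, for all $w$,
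$$
F(-\lambda)\ge\frac{(g^\top u)^2}{u^\top(K_0+\lambda)u}\ge\frac c\lambda .\tag{17}
$$

*Step 3: the signal occupies many eigenvectors.* Work on the events of Step 2, which involve only the covariates. The Sherman–Morrison formula gives
$$
\sum_i\frac{g_i^2}{k_i-z}=\frac{F(z)}{1+wF(z)}.\tag{18}
$$
Put $\pi_i=J(1+w/\lambda)^2g_i^2$. Differentiate (18) at $z=-\lambda$, and use (17) and $F'(-\lambda)\le4/\lambda^2$. This yields
$$
\sum_i\pi_i\frac{\lambda^2}{(k_i+\lambda)^2}\le CJ .\tag{19}
$$
Next take imaginary parts in (18) at $z=z_l$, $l\in\mathbb S$. By (15) and (16),
$$
\sum_i\pi_iD_{il}\ge c(\ln n)^{-4},\qquad D_{il}=\frac{\ell^2}{(k_i-\lambda_l)^2+\ell^2}.\tag{20}
$$
By (19), the indices with $k_i>2\lambda$ contribute only $O(1/J)$ to (20). Let $\sum'$ denote summation over the remaining indices. Then $\sum_i'\pi_i\le CJ$ and, for large $n$,
$$
\sum\nolimits_i'\min(\pi_iD_{il},1)\ge c(\ln n)^{-4},\qquad l\in\mathbb S.
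$$

Separation gives $D_{il}\le C/\{1+(l-l_i)^2\}$, where $\lambda_{l_i}$ is the point of the band nearest to $k_i$. Hence
$$
\sum_l\min(\pi_iD_{il},1)\le C\min(\pi_i,\pi_i^{1/2})=C\{\pi_i\min(\pi_i,1)\}^{1/2}.
$$
Sum over $l\in\mathbb S$ and apply the Cauchy–Schwarz inequality:
$$
cJ(\ln n)^{-4}\le C\Big\{J\sum_i\min(\pi_i,1)\Big\}^{1/2}.
$$
Since $\pi_i\le4J^{2a+1}g_i^2\le4ng_i^2$, we conclude that
$$
\sum_i\min(ng_i^2,1)\ge cJ(\ln n)^{-8}\quad\text{for all }w.\tag{21}
$$

*Step 4: the noise, uniformly in $w$.* Condition on the covariates. By Rellich's theorem, the eigenvectors $v_i(w)$ of $K_2+wK_1$ can be chosen orthonormal and real analytic on $[0,1]$ (Kato, 1995, Section II.6).

Almost surely $K_2$ has simple eigenvalues. So for almost every $x\in\mathbb R^n$,
$$
\det[x,Kx,\ldots,K^{n-1}x]
$$
is a nonzero polynomial in $w$ of degree less than $n^2$. It vanishes whenever $x^\top v_i(w)=0$ for some $i$.

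By Crofton's formula, the length of a curve on the unit sphere is $\pi$ times its expected number of intersections with a uniformly random hyperplane through the origin. Each curve $v_i(\cdot)$ therefore has length at most $\pi n^2$. Thus there is a net of at most $Cn^5$ weights, determined by the covariates, such that every $w$ has a net point $w'$ with
$$
\max_i\|v_i(w)-v_i(w')\|\le n^{-2}.
$$

At a net point, the variables $\sqrt n\,e_{1i}$ and $\sqrt n\,e_{3i}$ are independent standard normal. Call $i$ *typical* if $|\sqrt n\,e_{1i}|\le1\le|\sqrt n\,e_{3i}|$. By (21) and Chernoff's bound,
$$
\sum_{i\ {\rm typical}}\min(ng_i^2,1)\ge cJ(\ln n)^{-8},
$$
except with probability $\exp\{-cJ(\ln n)^{-8}\}$. A union bound covers the net.

Moving from $w'$ to $w$ changes each of $\sqrt n\,g_i$, $\sqrt n\,e_{1i}$ and $\sqrt n\,e_{3i}$ by $O(n^{-3/2})$. So the last display changes by $o(1)$. Indices typical at $w'$ still satisfy $|\sqrt n\,e_{1i}|\le2$ and $|\sqrt n\,e_{3i}|\ge1/2$ at $w$. For each of them, the $i$th term of (14) is at least $c\min(ng_i^2,1)/n$.

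With probability tending to one, the right side of (14) is therefore at least $cJn^{-1}(\ln n)^{-8}$ for all $w$. One further factor $\ln n$ absorbs the $O_p(1)$ term, and (9) follows. ∎
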